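# Nonexistence results for regularized copositive complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex cone in a real reflexive Banach space $X$, and let $J_r$ be the duality mapping of exponent $r\in(1,\infty)$. We ask when the complementarity problem for $F+\varepsilon J_r$ is solvable for every copositive, weakly upper semicontinuous $F$ with nonempty convex weakly compact values. A recent theorem asserts that this always holds for $r=2$. We show that it fails in $L^p$ and $W^{m,p}$, $1<p<\infty$, $p\ne2$, for every equivalent norm, every $r$, and every cone containing the nonnegative functions. For $K=X$, we determine which reflexive spaces with a symmetric basis, and which reflexive Köthe function spaces on $[0,1]$, can be renormed so that it holds. On $K\times K\subset X\oplus_rX$, it is equivalent to a weak closedness condition. An equivalent norm on $\ell^2$ shows that this condition is not necessary on $K$ itself.

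2020 *Mathematics Subject Classification.* Primary 47J20; Secondary 46B03, 47H04, 90C33.

*Keywords.* Complementarity problem, Copositive mapping, Duality mapping, Renorming.

## 1. Introduction

Complementarity problems express optimality and equilibrium conditions under conic constraints. Given a closed convex cone $K$, its polar $K^*$ and a mapping $F$, one seeks $x\in K$ with $F(x)\in K^*$ and $\langle x,F(x)\rangle=0$. Karamardian [10] studied this problem in locally convex spaces, and Saigal [15] treated multivalued mappings in $\mathbb R^n$.

When $F$ is not coercive, it is natural to add a multiple of a duality mapping $J_r$. For $\varepsilon>0$, the *regularized complementarity problem* is to find $x\in K$, $f\in F(x)$ and $j\in J_r(x)$ such that
$$f+\varepsilon j\in K^*,\qquad \langle x,f+\varepsilon j\rangle=0. \tag{1}$$
Sahu et al. [14] considered (1) with $r=2$. Kumar, Sahu and Pani [11, Theorem 4.2] state that this problem is solvable in every reflexive space if $F$ is copositive and weakly upper semicontinuous, with nonempty convex weakly compact values. Their proof treats $J_2$ as weakly continuous.

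Weak continuity of duality mappings is known to be restrictive. The mapping $J_p$ of $\ell^p$ is weakly sequentially continuous (Browder [1]), but no duality mapping of $L^p$, $p\neq2$, has this property (Opial [13]). Kalton [8] and Kalton and Werner [9] developed the structure and renorming theory of the related asymptotic identities for the norm. On the existence side, Gupta [7] proved surjectivity for suitable coercive perturbations of maximal monotone operators with weakly closed graph. Frasca and Villani [4] and Ernst and Théra [3] constructed unsolvable affine variational inequalities on bounded sets in Hilbert space. These results do not decide whether (1) can always be solvable without weak continuity of $J_r$, or whether a better norm can restore solvability.

We answer both questions. The first has a positive answer: on a suitable renorming of $\ell^2$, problem (1) is solvable for all such $F$, although $J_2$ is not weakly sequentially continuous (Theorem 5.3). Obstructions to weak continuity therefore cannot simply be transferred to (1). We derive obstructions from solvability alone, and they exclude every equivalent norm and every exponent on the Lebesgue and Sobolev spaces with $p\ne2$, for cones containing the nonnegative functions (Corollary 4.5).

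Section 2 fixes the notation. Section 3 gives a sufficient condition and a construction of unsolvable problems. Section 4 treats equivalent norms. Section 5 contains the exact criterion for $K\times K$ and the renorming of $\ell^2$.

## 2. Preliminaries

Throughout, $X$ is a real reflexive Banach space, $K\subset X$ is a nonempty closed convex cone, and
$$K^*=\{y\in X^*:\langle x,y\rangle\ge0\text{ for all }x\in K\}.$$
We fix $1<r<\infty$ and put $q=r/(r-1)$. The duality mapping $J_r$ is the subdifferential of $\|\cdot\|^r/r$. We write $\rightharpoonup$ for weak convergence and $\asymp$ for two-sided estimates with uniform constants. Standard facts about bases and function lattices can be found in [12].

**Definition 2.1.** A mapping $F:K\to2^{X^*}$ is *admissible* if

- (i) it has nonempty convex weakly compact values;
- (ii) it is upper semicontinuous for the weak topologies;
- (iii) it is copositive, that is, some $z^*\in F(0)$ satisfies $\langle x,f-z^*\rangle\ge0$ for all $x\in K$ and $f\in F(x)$.

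It is *regular* if it is also single-valued, norm-to-norm continuous and of bounded range.

Admissibility is the hypothesis of [11, Theorem 4.2], with the auxiliary cone there equal to $X^*$ and compactness understood weakly. Regular mappings also satisfy that hypothesis when compactness is understood in norm.

**Definition 2.2.** The pair $(X,K)$ has property $(S_r)$ if (1) is solvable for every admissible $F$ and every $\varepsilon>0$. It has property $(s_r)$ if this holds for every regular $F$.

Clearly $(S_r)$ implies $(s_r)$. Replacing $F$ by $F/\varepsilon$, we always take $\varepsilon=1$.

Let $h(x)=\|x\|^r/r$ on $K$ and $h=+\infty$ elsewhere. Its conjugate is
$$g=\sigma^q/q,\qquad \sigma(y)=\max\{\langle x,y\rangle:x\in K,\ \|x\|\le1\}.$$
Put $R=\partial g=(\partial h)^{-1}$. For $x\in K$, the sum rule gives
$$\partial h(x)=J_r(x)-\{v\in K^*:\langle x,v\rangle=0\}.$$
Hence *$x$ solves (1) if and only if $x\in R(-f)$ for some $f\in F(x)$.*

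The mapping $R$ is monotone, and its values are nonempty convex weakly compact subsets of $K$. Maximizing $\langle x,y\rangle-h(x)$ along rays shows that
$$\langle x,y\rangle=\|x\|^r=\sigma(y)^q\qquad(x\in R(y)). \tag{2}$$
In particular $\|x\|=\sigma(y)^{q-1}$, and $g$ is $A^{q-1}$-Lipschitz on the ball of radius $A$.

The right derivative of $g$ at $y$ in the direction $\varphi$ is
$$D(y;\varphi)=\max_{x\in R(y)}\langle x,\varphi\rangle.$$
By convexity,
$$\langle u,\varphi\rangle\ge D(y;\varphi)\quad(u\in R(y+\kappa\varphi),\ \kappa>0),\qquad \lim_{\kappa\downarrow0}D(y+\kappa\varphi;\varphi)=D(y;\varphi). \tag{3}$$

**Lemma 2.3.** *If $x_n\in R(y_n)$, $x_n\rightharpoonup x$, $y_n\rightharpoonup y$ and $\limsup\langle x_n,y_n\rangle\le\langle x,y\rangle$, then $x\in R(y)$.*

*Proof.* We have $h(x_n)+g(y_n)=\langle x_n,y_n\rangle$. Weak lower semicontinuity gives $h(x)+g(y)\le\langle x,y\rangle$, which means $x\in R(y)$. $\square$

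We also use two classical results.

**Lemma 2.4** (Kakutani–Fan–Glicksberg [5]). *A multivalued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has closed graph and nonempty convex values.*

**Lemma 2.5** (Ramsey's theorem, as used by Brunel and Sucheston [2]). *Consider countably many bounded real functions, each defined on the tuples of positive integers $n_1<\dots<n_k$ for some $k$. There is an infinite set of integers on whose tuples each function converges as $n_1\to\infty$.*

By density and equicontinuity, Lemma 2.5 also applies to the families below, which depend on parameters in a separable space.

## 3. Existence and Nonexistence of Solutions for the Regularized Problem

The following sufficient condition is a variant of Gupta's theorem [7]. We include a proof because $F$ is defined only on $K$.

**Proposition 3.1.** *If the graph of $R$ is weakly sequentially closed, then $(X,K)$ has $(S_r)$.*

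*Proof.* Let $F$ be admissible. Choose $L>0$ with $L^{r-1}>r\|z^*\|$, and let $K_L=\{u\in K:\|u\|\le L\}$. The set $F(K_L)$ is weakly compact, so it lies in a closed ball $B$ of some radius $M$ about the origin. For $\xi\in B$, put
$$P(x,u,\xi)=h(u)+(M+1)\|x-u\|+\langle x,\xi\rangle\ \ge\ h(u)+\langle u,\xi\rangle+\|x-u\|.$$

Fix a finite dimensional subspace $E\subset X$, and let $S(\xi)$ be the set of minimizers of $P(\cdot,\cdot,\xi)$ on $E\times K_L$. Since $P(0,0,\xi)=0$, this is a nonempty convex subset of the weakly compact set
$$Z=\{x\in E:\|x\|\le(M+1)L\}\times K_L.$$
On $Z\times B$, the function $P$ is jointly weakly lower semicontinuous, and it is weakly continuous in $\xi$. Thus $S$ has weakly closed graph. Lemma 2.4 gives $(x,u)\in S(\xi)$ with $\xi\in F(u)$.

Now $h(u)\le-\langle u,\xi\rangle\le\|u\|\|z^*\|$, so $\|u\|<L$. By convexity, $(x,u)$ minimizes $P(\cdot,\cdot,\xi)$ on $E\times K$. The sum rule gives $w\in\partial h(u)$ such that $\|w\|\le M+1$ and $w+\xi$ vanishes on $E$.

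The set $\{(u,w):u\in R(w),\ \|w\|\le M+1\}$ is weakly sequentially compact, hence weakly compact by the Eberlein–Šmulian theorem. Direct the subspaces $E$ by inclusion and take a weak cluster point of $(u,w,\xi)$. It satisfies $u\in R(w)$, $\xi\in F(u)$ and $w=-\xi$. $\square$

A *null path* in $X^*$ is the polygonal interpolation of a weakly null sequence $(b_n)_{n\ge0}$:
$$b(n+s)=(1-s)b_n+sb_{n+1},\qquad0\le s\le1.$$
It is bounded, and $b(t)\rightharpoonup0$ as $t\to\infty$.

**Theorem 3.2.** *Let $y,\psi\in X^*$, let $b$ be a null path, let $\Phi:X\to\mathbb R$ be weakly continuous, and let $\alpha<\beta$. Suppose that*

- (i) *$\Phi<\alpha$ on $R(y)$, and $\Phi>\beta$ on $R(y+b(t))$ for every $t\ge0$;*
- (ii) *the set $H=\{x:\langle x,\psi\rangle<1\}$ is contained in $\{\Phi\le\alpha\}$ or in $\{\Phi\ge\beta\}$.*

*Then $(X,K)$ fails $(s_r)$.*

*Proof. Step 1: a mapping without solutions.* There are $\gamma>0$ and an integer $t_0$ such that
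$$t\ge t_0,\quad\theta\in[0,1],\quad x\in R(y+\theta b(t)),\quad\Phi(x)\ge\alpha\quad\Longrightarrow\quad\langle x,b(t)\rangle\ge\gamma. \tag{4}$$
Otherwise there are $t_n\to\infty$ and $x_n\in R(y+\theta_nb(t_n))$ with $\Phi(x_n)\ge\alpha$ and $\langle x_n,b(t_n)\rangle<1/n$. By Lemma 2.3, a weak subsequential limit of $(x_n)$ lies in $R(y)$, contrary to (i). Discarding the beginning of the path, we take $t_0=0$.

Let $\alpha'=(\alpha+\beta)/2$. When $\Phi(x)<\beta$, define
$$\tau(x)=\frac1{\beta-\Phi(x)},\qquad \theta(x)=\min\Big\{1,\ \frac{\langle x,b(\tau(x))\rangle^+}{\gamma}+\frac{(\alpha'-\Phi(x))^+}{\alpha'-\alpha}\Big\},$$
and $B(x)=\theta(x)b(\tau(x))$. When $\Phi(x)\ge\beta$, put $B(x)=0$. Let $T=y+B$. We claim that
$$x\notin R(T(x))\quad(x\in X),\qquad R(T(x))\cap H=\emptyset\quad(x\in H). \tag{5}$$

If $\Phi(x)\ge\beta$, then $R(T(x))=R(y)\subset\{\Phi<\alpha\}$. If $\Phi(x)\le\alpha$, then $\theta(x)=1$, so $R(T(x))\subset\{\Phi>\beta\}$. Together with (ii), this proves the second assertion, and it proves the first in these two cases. If $\alpha<\Phi(x)<\beta$ and $x\in R(T(x))$, then (4) gives $\theta(x)=1$. Hence $\Phi(x)>\beta$, a contradiction. This proves (5). Taking $x=0$ in its second assertion shows that $\sigma(\psi)>0$.

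*Step 2: copositivity.* For a large constant $M$, put
$$\ell(x)=\langle x,\psi\rangle,\qquad \mu(x)=M\min\{1,(1-\ell(x))^+\},\qquad c(x)=\tfrac12(M-\mu(x))\ell(x)\ge0,$$
$$\lambda_1(x)=\min\Big\{1,\frac{c(x)}{1+|\langle x,y\rangle|}\Big\},\qquad \lambda_2(x)=\min\Big\{1,\frac{c(x)}{1+|\langle x,B(x)\rangle|}\Big\}.$$
Define $V=\mu\psi+\lambda_1y+\lambda_2B$ and $F=-V$. The range of $F$ is bounded. It is copositive because
$$\langle x,V(x)\rangle\le\mu(x)\ell(x)+2c(x)=M\ell(x)=\langle x,V(0)\rangle.$$

The functions $\mu$, $c$ and $\lambda_1$ are weakly continuous. Every point of $\{\Phi<\beta\}$ has a weak neighborhood on which $b\circ\tau$ lies in a finite dimensional space and has weakly continuous coordinates. There $\theta$ and $\lambda_2$ are weakly continuous, and $\lambda_2B$ is weak-to-norm continuous. On $\{\Phi\ge\beta\}$ it vanishes.

At a point where $\Phi=\beta$, weak-to-weak continuity follows from $0\le\lambda_2\theta\le1$ and $b(t)\rightharpoonup0$. If $x_n$ tends to such a point in norm and $\Phi(x_n)<\beta$, then $\langle x_n,b(\tau(x_n))\rangle\to0$. Hence $\theta(x_n)\to0$, which gives norm continuity. Thus $F|_K$ is regular.

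*Step 3: no solution has been created.* Suppose $x\in R(V(x))$. Let $A=\|y\|+\sup_t\|b(t)\|$, and write $V(x)=\mu\psi+w$ with $\mu=\mu(x)$ and $\|w\|\le A$. By (2),
$$\|x\|^r\le M+A\|x\|.$$
Since $r>1$, we have $1+A\|x\|\le M/8$ once $M$ is large, independently of $x$.

If $\ell(x)\le1/2$, then $\mu\ge M/2$. For large $M$, the subgradient inequality gives
$$\frac\mu2\ge\mu\ell(x)\ge g(\mu\psi+w)-g(w)\ge\frac{(\mu\sigma(\psi)-A)^q-A^q}{q}.$$
Since $q>1$, this is impossible when $M$ is large enough.

Therefore $\ell(x)>1/2$ and $c(x)\ge M/8$. It follows that $\lambda_1(x)=\lambda_2(x)=1$, so $V(x)=T(x)+\mu\psi$. The case $\mu=0$ contradicts (5). If $\mu>0$, then $x\in H$, whereas (3) and (5) give $\ell(x)\ge D(T(x);\psi)\ge1$. $\square$

**Corollary 3.3.** *If $(X,K)$ has $(s_r)$, then for all $y,\varphi\in X^*$ and every null path $b$,*
$$\liminf_{t\to\infty}D(y+b(t);\varphi)\le D(y;\varphi).$$

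*Proof.* Otherwise, after discarding the beginning of the path, we can choose nonzero $\alpha,\beta$ of the same sign with
$$D(y;\varphi)<\alpha<\beta<\inf_tD(y+b(t);\varphi).$$
By (3), condition (i) of Theorem 3.2 holds for $\Phi=\varphi$ and the point $y+\kappa\varphi$, with $\kappa>0$ small. Condition (ii) holds with $\psi=\varphi/\alpha$ if $\alpha>0$, and with $\psi=\varphi/\beta$ if $\beta<0$. $\square$

**Example 3.4.** Let $X=\ell^p$ with $1<p<\infty$ and $p\ne2$. Let $K=\ell^p$ or $\ell^p_+$, and put $r=2$ and $p'=p/(p-1)$. Take $y=e_0$ and $b_n=e_{n+1}$. The zeroth coordinate of $R(y)$ is $1$, while that of $R(y+b(t))$ is
$$(1+\|b(t)\|^{p'})^{(2-p')/p'}.$$
Since $\|b(t)\|\ge1/2$, the inequality of Corollary 3.3 fails for one of $\varphi=\pm e_0$. Thus [11, Theorem 4.2] is false as stated, even when $J_2$ is single-valued and norm continuous.

## 4. Regularized Complementarity Problems under Equivalent Norms

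In Example 3.4, solvability can be restored by taking $r=p$. We now obtain obstructions which survive changes of both the norm and the exponent. The key fact is that $(s_r)$ makes $g$ nearly additive along slowly moving weakly null sequences.

**Lemma 4.1.** *Let $(X,K)$ have $(s_r)$, let $A>0$ and $0<\eta\le1$, and let $z\in X^*$ with $\|z\|\le A$. Let $b_n\rightharpoonup0$, with $\|b_n\|\le A$ and $\|b_{n+1}-b_n\|\le\eta A$ for all large $n$. If $G(\lambda)=\lim_ng(\lambda z+b_n)$ exists for every $\lambda\in[0,1]$, then*
$$|G(1)-G(0)-g(z)|\le C_qA^q\sqrt\eta,\qquad C_q=1+2^{q+1}.$$

*Proof.* Let $b$ be the null path through $(b_n)$. The Lipschitz estimate for $g$ gives
$$\limsup_{t\to\infty}|g(\lambda z+b(t))-G(\lambda)|\le2^{q-1}A^q\eta.$$
For $\lambda,\mu\in[0,1]$ and $\varphi=(\lambda-\mu)z$, the subgradient inequality gives
$$g(\mu z+b(t))-g(\lambda z+b(t))\ge-D(\lambda z+b(t);\varphi).$$
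By (2), $D(\lambda z;\varphi)=(\lambda-\mu)\lambda^{q-1}\sigma(z)^q$. Corollary 3.3 therefore yields
$$G(\mu)-G(\lambda)\ge(\mu-\lambda)\lambda^{q-1}\sigma(z)^q-2^qA^q\eta.$$
Apply this in both orders to consecutive points of $\{0,1/N,\dots,1\}$, and sum. The upper and lower Riemann sums of $\lambda^{q-1}$ are within $1/N$ of $1/q$. Hence
$$|G(1)-G(0)-g(z)|\le A^q(1/N+2^qN\eta).$$
Take $N=\lceil\eta^{-1/2}\rceil$. $\square$

The slowly varying coefficients in the next proof are a familiar device in Banach space theory; compare Gowers [6].

**Lemma 4.2.** *Let $(X,K)$ have $(s_r)$, and let $y_n\rightharpoonup0$ in $X^*$ with $\inf\|y_n\|>0$. For every finite dimensional subspace $E\subset X^*$ and every $\delta>0$, some nonzero finite nonnegative combination $w$ of the $y_n$ satisfies*
$$|g(z+sw)-g(z)-g(sw)|\le\delta(\|z\|^q+\|sw\|^q)\qquad(z\in E,\ s\ge0).$$

*Proof.* Normalize $(y_n)$ and pass to a basic subsequence. Then $\|\sum a_iy_i\|\ge c_0\max|a_i|$ for some $c_0>0$. For a finite real sequence $a$, write $b_n=\sum_ia_iy_{n+i}$. By Lemma 2.5, we may assume that $N(a)=\lim_n\|b_n\|$ and $\lim_ng(z+b_n)$ exist for all $a$ and all $z\in E$.

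Given $\eta\in(0,1)$, we can choose $a\ge0$ with
$$N(a)=1/2,\qquad\limsup_n\|b_{n+1}-b_n\|<\eta.$$
To see this, let $u_k=N(1,\dots,1)$, with $k$ entries. If $(u_k)$ is unbounded, take $a=(1,\dots,1)/(2u_k)$, for which $\|b_{n+1}-b_n\|\le1/u_k$. If $u_k\le U$ for all $k$, take $a_i=\min(i,2k-i)/k$ for $1\le i<2k$. Then $N(a)\ge c_0$, and
$$b_{n+1}-b_n=\frac1k\Big(\sum_{i=k+1}^{2k}y_{n+i}-\sum_{i=1}^ky_{n+i}\Big)$$
has limiting norm at most $2U/k$. Choose $k$ large and rescale.

Lemma 4.1 with $A=1$ gives
$$\lim_n|g(z+sb_n)-g(z)-g(sb_n)|\le C_q\sqrt\eta$$
for $z\in E$, $\|z\|\le1$ and $0\le s\le1$. By equicontinuity, the convergence is uniform on this compact set. Take $w=b_n$ with $n$ so large that the error is at most $2C_q\sqrt\eta$ and $\|w\|\ge1/4$. By homogeneity, the error for arbitrary $z\in E$ and $s\ge0$ is at most
$$2C_q\sqrt\eta\max(\|z\|,s)^q\le2C_q4^q\sqrt\eta\,(\|z\|^q+\|sw\|^q).$$
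It remains to take $\eta$ small. $\square$

**Theorem 4.3.** *Let $(X,K)$ have $(s_r)$, and let $0<\delta<1$.*

- (a) *Suppose that $y_n\rightharpoonup0$ in $X^*$, that $\inf\|y_n\|>0$, and that $\sigma\ge c\|\cdot\|$ on the nonnegative combinations of the $y_n$, for some $c>0$. Then $(y_n)$ has successive blocks $w_i$ with nonnegative coefficients such that, for every finite sequence $s_i\ge0$,*
$$(1-\delta)\sum|s_i|^q\le\sigma\Big(\sum s_iw_i\Big)^q\le(1+\delta)\sum|s_i|^q. \tag{6}$$
- (b) *If $K=X$, then every infinite dimensional closed subspace of $X^*$ contains a sequence satisfying (6) for all real $s_i$, with $\sigma=\|\cdot\|$. Thus it contains almost isometric copies of $\ell^q$.*

*Proof.* Choose $\delta_i\in(0,1)$ with $\prod(1-\delta_i)\ge1-\delta$ and $\prod(1+\delta_i)\le1+\delta$. Obtain $w_i$ from Lemma 4.2, applied to a tail of $(y_n)$ with $E=\operatorname{span}(w_1,\dots,w_{i-1})$ and error $c^q\delta_i/q$. Normalize so that $\sigma(w_i)=1$. For $s\ge0$ and every nonnegative combination $z$ of the earlier blocks,
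$$|g(z+sw_i)-g(z)-g(sw_i)|\le\delta_i\big(g(z)+g(sw_i)\big).$$
Induction gives (a).

For (b), start with a normalized weakly null sequence in the subspace, which exists by reflexivity, and take $c=1$. The last inequality now holds for every $z\in E$. Since $g$ is even, it also holds for every real $s$. $\square$

**Corollary 4.4.** *Let $1<p<\infty$ and let $Q:X\to\ell^p$ be bounded and linear. Suppose there is $C>0$ such that every $a\in\ell^p_+$ equals $Qx$ for some $x\in K$ with $\|x\|\le C\|a\|_p$. If $r\ne p$, then $(X,K)$ fails $(s_r)$ under every equivalent norm.*

*Proof.* The hypothesis is invariant under renorming, so it suffices to treat the given norm. For $a\in\ell^{p'}_+$,
$$\|a\|_{p'}/C\le\sigma(Q^*a)\le\|Q^*a\|\le\|Q\|\|a\|_{p'}.$$
If $(s_r)$ holds, Theorem 4.3(a) applies to $y_n=Q^*e_n$. The blocks have disjoint coefficient vectors, whose $\ell^{p'}$ norms are bounded above and away from zero. Hence
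$$k^{1/p'}\asymp\sigma(w_1+\dots+w_k)\asymp k^{1/q},$$
which forces $r=p$. $\square$

**Corollary 4.5.** *Let $\Omega\subset\mathbb R^d$ be nonempty and open, let $m\ge0$ be an integer, and let $1<p<\infty$, $p\ne2$. Let $X$ be $W^{m,p}(\Omega)$ or $W_0^{m,p}(\Omega)$ with any equivalent norm. Let $K$ be any closed convex cone containing the nonnegative functions. Then for every $r\in(1,\infty)$ and every $\varepsilon>0$, there is a regular $F$ for which (1) has no solution.*

*Proof.* We verify the hypothesis of Corollary 4.4 for both $\ell^p$ and $\ell^2$. This suffices because $r$ cannot equal both $p$ and $2$. We may use the norm $\|u\|^p=\sum_{|\nu|\le m}\int|\partial^\nu u|^p$.

Choose nonnegative $u_n\in C_c^\infty(\Omega)$ of norm one with disjoint supports, and put
$$(Qu)_n=\sum_{|\nu|\le m}\int|\partial^\nu u_n|^{p-1}\operatorname{sgn}(\partial^\nu u_n)\,\partial^\nu u.$$
Hölder's inequality gives $\|Qu\|_p\le\|u\|$. Also $Q(\sum a_nu_n)=a$ and $\|\sum a_nu_n\|=\|a\|_p$. This settles $\ell^p$.

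After a translation and dilation, $\Omega$ contains $[0,1]^d$. Let $(\rho_n)_{n\ge1}$ be the Rademacher functions, and now put
$$(Qu)_n=\int_{[0,1]^d}\partial_1^mu(\xi)\,\rho_n(\xi_1)\,d\xi.$$
Khintchine's inequality in $L^{p'}$ shows that $Q:X\to\ell^2$ is bounded. Given $a\in\ell^2$, let $f=\sum a_n\rho_n$, extended by zero outside $[0,1]$. Then $\|f\|_p\le C\|a\|_2$.

For $m=0$, take $u(\xi)=f(\xi_1)+|f(\xi_1)|$ on the cube and $u=0$ elsewhere. The reflection $t\mapsto1-t$ preserves $|f|$ and reverses the sign of each $\rho_n$, so $Qu=a$.

For $m\ge1$, let $v$ be the $m$-fold primitive of $f$ from $0$. Fix a nonnegative $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on the cube, and take
$$u(\xi)=\zeta(\xi)\big(v(\xi_1)+C'\|a\|_2\big).$$
Then $Qu=a$, and $u\ge0$ for a sufficiently large $C'$ independent of $a$.

In both cases $u\in K$ and $\|u\|\le C''\|a\|_2$. $\square$

In two classical families, the renorming question has a complete answer.

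**Theorem 4.6.** *Let $X$ be reflexive and $K=X$.*

- (a) *If $X$ has an infinite symmetric basis, then some equivalent norm gives $(s_r)$ if and only if that basis is equivalent to the unit vector basis of $\ell^r$.*
- (b) *If $X$ is a Köthe function space on $[0,1]$, then some equivalent norm gives $(s_r)$ if and only if $r=2$ and $X$ is lattice isomorphic to $L^2(0,1)$.*

*Both statements also hold with $(S_r)$ in place of $(s_r)$.*

*Proof.* The mapping $J_r$ on $\ell^r$ and the mapping $J_2$ on a Hilbert space are weakly sequentially continuous, so Proposition 3.1 gives $(S_r)$ in the stated cases. Conversely, assume $(s_r)$ for the norm $\|\cdot\|$.

(a) The biorthogonal functionals $y_n$ form a weakly null symmetric basis of $X^*$, equivalent to each of its subsequences. By Lemma 2.5, pass to a subsequence for which $\|z+\sum a_iy_{n_i}\|$ converges as $n_1\to\infty$, $n_1<n_2<\cdots$, for all $z\in X^*$ and all finite $a$. Let $N(a)$ be the limit for $z=0$. Then $N(a)\asymp\|\sum a_iy_i\|$.

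Put $u_k=N(1,\dots,1)$, with $k$ entries. We have $u_k\to\infty$, since otherwise unconditionality would make $(y_n)$ equivalent to the basis of $c_0$.

Let $a'$ be obtained by appending $k$ entries equal to $c>0$ to a finite sequence $a$. For large $k$ and $l$, apply Lemma 4.1 with
$$z=\sum_ia_iy_{l+i},\quad b_n=c\sum_{i=1}^ky_{n+i},\quad A=2(N(a)+cu_k),\quad\eta=\frac{\sup_n\|y_n\|}{u_k}.$$
Letting $l\to\infty$, we obtain
$$|N(a')^q-N(a)^q-c^qu_k^q|\le Cu_k^{-1/2}\big(N(a)^q+c^qu_k^q\big). \tag{7}$$
Here $C$ and the lower bound on $k$ are independent of $a$ and $c$. The case $c=0$ is trivial.

In particular $u_{2k}^q=2u_k^q\big(1+O(u_k^{-1/2})\big)$. Thus $u_{2^j}$ eventually grows geometrically, and $\sum_ju_{2^j}^{-1/2}<\infty$. The same relation then gives $u_{2^j}^q\asymp2^j$.

Iterating (7) with these summable errors shows that $N(a)\asymp\|a\|_q$ for all finitely supported $a\ge0$ which are constant on each block $[2^j,2^{j+1})$. By unconditionality, the finitely many initial blocks affect only the constants.

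Now let $a\ge0$ be nonincreasing and finitely supported. Let $a^+$ and $a^-$ take the values $a_{2^j}$ and $a_{2^{j+1}}$ on the $j$th block, $j\ge0$. Then
$$a^-\le a\le a^+,\qquad\|a^+\|_q^q\le2\|a\|_q^q,\qquad\|a\|_q^q\le a_1^q+2\|a^-\|_q^q.$$
Unconditionality gives $N(a)\asymp\|a\|_q$, and symmetry extends this to all finite $a$. Statement (a) follows by duality.

(b) By reflexivity, $X^*$ is the Köthe dual of $X$, and its lattice norm $\|\cdot\|_0$ is order continuous. We claim that for $f,z\in X^*$ and $\delta>0$ there is $w$ with
$$|w|=|f|\ \text{a.e.},\qquad\big|\|z+w\|^q-\|z\|^q-\|w\|^q\big|\le\delta. \tag{8}$$

For odd $k$, consider
$$b_n=f\operatorname{sgn}(\rho_{m_{n+1}}+\dots+\rho_{m_{n+k}}).$$
By Lemma 2.5, choose $m_1<m_2<\cdots$ so that $\lim_ng(\lambda z+b_n)$ exists for all $\lambda\in[0,1]$. The sign factors are bounded and eventually have mean zero on each dyadic interval. Since $xf\in L^1$ for every $x\in X$, it follows that $b_n\rightharpoonup0$. The norms $\|b_n\|$ are bounded independently of $n$ and $k$.

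The functions $b_n$ and $b_{n+1}$ differ only where their $k-1$ common Rademacher functions sum to zero. The measure of this set is independent of $n$ and tends to zero as $k\to\infty$. Order continuity gives $\sup_n\|b_{n+1}-b_n\|\to0$ as $k\to\infty$. Lemma 4.1 now proves (8).

Apply (8) successively to disjoint $f_1,\dots,f_l$, and let $\delta\to0$. Changes of sign preserve $\|\cdot\|_0$, so
$$\Big\|\sum f_i\Big\|_0^q\asymp\sum\|f_i\|_0^q, \tag{9}$$
with constants independent of the family.

Take an ultrafilter on the finite measurable partitions $\pi$ of $[0,1]$ which contains every tail for the refinement order. Define
$$\nu(S)=\lim_\pi\sum_{P\in\pi}\|1_{S\cap P}\|_0^q.$$
This set function is finitely additive, and $\nu(S)\asymp\|1_S\|_0^q$ by (9). By order continuity, $\nu$ is a finite measure equivalent to Lebesgue measure. Again by (9), $\|f\|_0^q\asymp\int|f|^q\,d\nu$ for simple $f$. By density, $X^*=L^q(\nu)$ with equivalent norms.

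Thus $X$ is lattice isomorphic to $L^r(0,1)$, and Corollary 4.5 with $m=0$ forces $r=2$. $\square$

## 5. Regularized Complementarity Problems on Product Cones

Give $X^2=X\oplus_rX$ the norm $(\|x_1\|^r+\|x_2\|^r)^{1/r}$, and let $K^2=K\times K$. For this pair, the mapping corresponding to $R$ is $(y_1,y_2)\mapsto R(y_1)\times R(y_2)$.

**Theorem 5.1.** *The following statements are equivalent.*

- (a) *The graph of $R$ is weakly sequentially closed.*
- (b) *$g(y+b_n)-g(b_n)\to g(y)$ for every $y\in X^*$ and every $b_n\rightharpoonup0$.*
- (c) *$(X^2,K^2)$ has $(S_r)$.*
- (d) *$(X^2,K^2)$ has $(s_r)$.*

*Proof.* Under (a), formula (2) gives $D(\lambda y+b_n;y)\to\lambda^{q-1}\sigma(y)^q$ for $0<\lambda\le1$. Integrating in $\lambda$ and using bounded convergence proves (b).

Conversely, assume (b), and let $x_n\in R(y+b_n)$ with $x_n\rightharpoonup x$ and $b_n\rightharpoonup0$. For every $z$, pass to the limit in
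$$g(z+b_n)-g(y+b_n)\ge\langle x_n,z-y\rangle.$$
This gives $x\in R(y)$, so (a) holds.

Proposition 3.1 shows that (a) implies (c), and (c) clearly implies (d).

Suppose that (a) fails. Let $\widehat R(y)$ be the set of weak limits of sequences $x_n\in R(y+b_n)$ with $b_n\rightharpoonup0$. Choose $y$ and $x\in\widehat R(y)\setminus R(y)$.

We may assume $\sigma(y)>0$. Indeed, if $\sigma(y)=0$, then $R(y)=\{0\}$ and $0\ne x\in K$. Take $\varphi$ with $\langle x,\varphi\rangle=1$. The continuous function $\kappa\mapsto\sigma(y+\kappa\varphi)$ vanishes at zero and tends to infinity. Choose $\kappa>0$ with
$$0<\sigma(y+\kappa\varphi)^{q-1}\|\varphi\|<1.$$
By (3), $\widehat R(y+\kappa\varphi)$ contains a point where $\varphi\ge1$. By (2), that point is not in $R(y+\kappa\varphi)$. So we can replace $y$ by $y+\kappa\varphi$.

Put $A=\sigma(y)^q>0$. For a point $x\in\widehat R(y)\setminus R(y)$, chosen below, take corresponding sequences $x_n,b_n$. Let $\mathbf b$ be the null path through
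$$(b_1,b_1),\ (b_1,b_2),\ (b_2,b_2),\ (b_2,b_3),\ (b_3,b_3),\dots$$
At every time, at least one coordinate of $\mathbf b$ equals some $b_n$.

*Case 1: $x$ can be chosen with $\langle x,y\rangle\le A$.* By separation, there is $\varphi_0$ with $\langle x,\varphi_0\rangle>D(y;\varphi_0)$. Put $\varphi=\varphi_0-ky$. By (2), $D(y;\varphi)=D(y;\varphi_0)-kA$. For large $k$ we can therefore choose
$$D(y;\varphi)<\alpha<\beta<\min\{0,\langle x,\varphi\rangle\}.$$
Discard initial terms so that $\langle x_n,\varphi\rangle>\beta$ for all $n$. Take $\kappa>0$ with $D(y+\kappa\varphi;\varphi)<\alpha$.

Apply Theorem 3.2 in $X^2$ to the point $(y+\kappa\varphi,y+\kappa\varphi)$ and the path $\mathbf b$, with
$$\Phi(u_1,u_2)=\max\{\langle u_1,\varphi\rangle,\langle u_2,\varphi\rangle\},\qquad\psi=(\varphi/\beta,0).$$
Condition (i) follows from (3). Condition (ii) holds because $H=\{\langle u_1,\varphi\rangle>\beta\}$. Thus (d) fails.

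*Case 2: $\langle x,y\rangle>A$ for every $x\in\widehat R(y)\setminus R(y)$.* Then $\langle u,y\rangle\ge A$ on all of $\widehat R(y)$. Hence $\liminf D(y+c_n;y)\ge A$ whenever $c_n\rightharpoonup0$. For any choice of $x$, we obtain in the product
$$\liminf_{t\to\infty}D\big((y,y)+\mathbf b(t);(y,y)\big)\ge\langle x,y\rangle+A>2A=D\big((y,y);(y,y)\big).$$
By Corollary 3.3, (d) fails. $\square$

**Remark 5.2.** For $K=X$, condition (b) is property $(m_q)$ of Kalton and Werner for $X^*$. For separable reflexive $X$, their theorem [9] says that this holds exactly when $X^*$ embeds almost isometrically into an $\ell^q$-sum of finite dimensional spaces.

The product in Theorem 5.1 cannot be replaced by a single factor.

**Theorem 5.3.** *For every $\delta\in(0,1)$, there is a norm $N$ on $\ell^2$ with*
$$(1-\delta)\|x\|_2^2\le N(x)^2\le(1+\delta)\|x\|_2^2$$
*such that the following hold for $X=(\ell^2,N)$, both for $K=\ell^2$ and for $K=\ell^2_+$.*

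- (i) *$J_2$ is single-valued, Lipschitz and strongly monotone, but not weakly sequentially continuous.*
- (ii) *$(X,K)$ has $(S_2)$.*
- (iii) *$(X\oplus_2X,K\times K)$ fails $(s_2)$.*

*Proof. Step 1: the norm.* Choose $\chi\in C_c^\infty((-1,1)\times(1,3))$ equal to $1$ near $(0,2)$. On $\mathbb R\times\ell^2\times\mathbb R$, put
$$\Gamma(a,w,c)=a^2\chi(\|w\|_2^2/a^2,\ c/a)\quad(a\ne0),\qquad\Gamma(0,w,c)=0.$$
This function is even, homogeneous of degree two, and smooth away from the origin. Its second derivative is homogeneous of degree zero, vanishes outside $\{\|w\|_2\le|a|,\ |c|\le3|a|\}$, and is bounded on the slices $a=\pm1$. Hence $\nabla\Gamma$ is Lipschitz with some constant $\Lambda>0$, and $\nabla\Gamma(0)=0$.

Index the coordinates of $\ell^2$ from zero. For $i\ge1$, define
$$k_i(x)=\Gamma\big(x_0,(x_1,\dots,x_{i-1},0,\dots),x_i\big).$$
Both $k_i$ and $\nabla k_i$ vanish outside
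$$U_i=\Big\{x:x_0\ne0,\quad\sum_{1\le j<i}x_j^2<x_0^2,\quad1<x_i/x_0<3\Big\}.$$
Each $U_i$ is weakly open. These sets are pairwise disjoint, since $x_i^2>x_0^2$ on $U_i$ excludes membership in every later $U_j$.

At any two points, at most two of the gradients $\nabla k_i$ are involved. Thus $\sum_{i\le n}k_i$ has a $2\Lambda$-Lipschitz gradient. The functions and gradients converge pointwise as $n\to\infty$. Passing to the limit in the first-order Taylor estimate shows that the full sum is differentiable, with the $2\Lambda$-Lipschitz gradient $\sum_i\nabla k_i$.

Put $\kappa=\delta/(2\Lambda)$. For $1\le n\le\infty$, define
$$N_n(x)^2=\|x\|_2^2+2\kappa\sum_{i\le n}k_i(x),\qquad J^{(n)}=I+\kappa\sum_{i\le n}\nabla k_i.$$
Then $|N_n(x)^2-\|x\|_2^2|\le\delta\|x\|_2^2$. The gradient of $N_n^2/2$ is $J^{(n)}$, which is strongly monotone because $J^{(n)}-I$ is $\delta$-Lipschitz. So $N_n^2$ is convex, even and homogeneous of degree two. Therefore $N_n$ is a norm whose duality mapping of exponent two is $J^{(n)}$. Take $N=N_\infty$.

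*Step 2: proof of (i) and (iii).* We have $J_2e_0=e_0$ and $N(e_0)=1$. On the other hand, $e_0+2e_i\in K$, $e_0+2e_i\rightharpoonup e_0$, and
$$J_2(e_0+2e_i)=(1+2\kappa)e_0+2e_i\rightharpoonup(1+2\kappa)e_0.$$
This proves (i). Moreover, $e_0+2e_i\in R(J_2(e_0+2e_i))$, while (2) shows that $e_0\notin R((1+2\kappa)e_0)$. Theorem 5.1 gives (iii).

*Step 3: proof of (ii).* For both cones, the set
$$\mathcal C=\{(x,v)\in K\times K^*:\langle x,v\rangle=0\}$$
is weakly closed. Indeed, it is given by $v=0$ in the first case, and by $x_i\ge0$, $v_i\ge0$, $x_iv_i=0$ for all $i$ in the second. For finite $n$, the mapping $J^{(n)}$ is weakly continuous. Proposition 3.1 therefore applies to the norm $N_n$.

Given an admissible $F$, we obtain $x^n\in K$ and $f^n\in F(x^n)$ with
$$(x^n,f^n+J^{(n)}x^n)\in\mathcal C.$$
Copositivity gives
$$(1-\delta)\|x^n\|_2^2\le N_n(x^n)^2=-\langle x^n,f^n\rangle\le\|z^*\|_2\|x^n\|_2.$$
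Thus $(x^n)$ is bounded. So is $(f^n)$, because $F$ maps weakly compact sets to weakly compact sets.

If $x^n\notin\bigcup_{i>n}U_i$ for some $n$, then $J^{(n)}x^n=J_2x^n$, and $x^n$ solves (1).

Otherwise, for every $n$ there is $i_n>n$ with $x^n\in U_{i_n}$. By disjointness, $J^{(n)}x^n=x^n$. A weak subsequential limit $(x,f)$ of $(x^n,f^n)$ satisfies $f\in F(x)$ and $(x,f+x)\in\mathcal C$. Each weakly open set $U_i$ contains $x^n$ for only finitely many $n$, so $x$ belongs to none of them. Hence $J_2x=x$, and $x$ solves (1). $\square$

**Remark 5.4.** Step 3 is in the spirit of Stallings' fixed point theorem for almost continuous maps [16]. Here it shows that solvability of all admissible regularized problems is not preserved by products.

## Conclusion

Theorem 4.2 of [11] needs a further hypothesis. In $L^p$ and $W^{m,p}$, $1<p<\infty$, $p\ne2$, on cones containing the nonnegative functions, neither renorming nor changing the exponent can repair it. Weak sequential closedness of the graph of $R$ is sufficient on $K$, and it is necessary for solvability on $K\times K$, but it is not necessary on $K$ itself.

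For $K=X$, we have classified the spaces admitting a suitable norm only within the two families of Theorem 4.6. We do not know whether every separable reflexive $X$ for which $(X,X)$ has $(s_r)$ embeds isomorphically into an $\ell^r$-sum of finite dimensional spaces.
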